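\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\title{A no-pruning theorem for symmetric Hebbian networks of fixed order with $N^a$ random patterns, $a>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many-body terms are added to the Hopfield cost function with two aims: to store far more patterns than neurons, and to remove spurious states. We prove that these aims conflict for every cost function $H=\Phi(\sum_\mu m_\mu,\dots,\sum_\mu m_\mu^d)$. Here the $m_\mu$ are the Mattis magnetizations of $P$ uniformly random binary patterns on $N$ neurons, and $\Phi$ is an arbitrary function chosen independently of the patterns. If $d$ and $a>1$ are fixed and $N(\log N)^{Cd}\le P\le N^a$, then with probability tending to one there is a state that is almost orthogonal to all the patterns and whose cost cannot be lowered by flipping up to $\sqrt N$ spins. For $P=\lfloor N^a\rfloor$ this remains true for all orders $d\le c_a\log N/\log\log N$. The class includes the relativistic Hopfield model, dense associative memories, and all symmetric polynomial combinations of learning and unlearning terms. The symmetry among patterns is essential: if one pattern may be singled out, a cost function of fixed order has no spurious states at the same loads.
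\end{abstract}

\section{Introduction}

The Hopfield network \cite{Hopfield} has two well-known weaknesses. Its capacity is only linear in the number $N$ of neurons, and its cost function has many local minima that correspond to no stored pattern \cite{AGS}. Each weakness has given rise to a line of research.

On the side of capacity, the remedy is to couple more than two neurons at a time. With $d$-body Hebbian couplings, a number of random patterns of order $N^{d-1}/\log N$ can be made stable \cite{Newman,KH,Demircigil}.

On the side of spurious states, the remedy is unlearning, that is, the addition of terms with the anti-Hebbian sign \cite{HFP,Dreaming}. These terms can also be many-body. For instance, Arenzon and de Almeida \cite{AdA} penalized simultaneous overlaps with two patterns by a quartic term. They found replica-symmetric and numerical indications that the spin-glass states then disappear above a certain load.

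Barra, Beccaria and Fachechi \cite{BBF} proposed to obtain both benefits from a single cost function. Their relativistic Hopfield model expands into many-body terms of alternating signs, and in simulations at low storage it escapes from mixture states more easily than the classical model. They left open the study of more general cost functions and of the high-storage regime. The free energy of their model was later derived rigorously at low storage \cite{ABN}, and under replica symmetry at linear load \cite{AABF}. We address the question behind their proposal: can a suitable nonlinear combination of learning and unlearning terms hold the load of a dense network and be free of spurious states?

We prove that the answer is negative for cost functions built from finitely many Hebbian energies $\sum_\mu m_\mu^k$, $k\le d$. Take $P$ independent uniform patterns, with $P$ at least $N(\log N)^{Cd}$ and at most a fixed power of $N$. Then any function of these energies that is chosen independently of the patterns has, with high probability, a spurious local minimum (possibly non-strict). No sign, continuity or growth condition is imposed on the function, and it may be tuned to $N$ and $P$. Thus increasing $d$ raises the exponent of the storage capacity without limit, whereas the exponent of the loads that can be completely pruned never exceeds one. The precise statement is Theorem \ref{main}.

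The closest earlier results concern particular models. For the pairwise network, Gardner \cite{Gardner} computed the expected number of stable states, and exponentially many spurious states were exhibited by Koml\'os and Paturi \cite{KP} and by Bruck and Roychowdhury \cite{BR}. Bovier and Niederhauser \cite{BN} studied the spin-glass transition of the dense network. These arguments use the explicit form of the cost function. We know of no earlier result for random patterns that excludes all cost functions of a given order.

Since an arbitrary cost function offers no local field or free energy to compute with, our method is indirect. We minimize the cost over the states that have small overlap with every pattern, and show that the minimizer lies far from the boundary of this region. If it had a large overlap with some pattern, there would be a large, well separated family of states with almost the same Hebbian energies. After a slight resampling of the patterns, this family yields a state with \emph{exactly} the same energies which lies deeper inside the region. The new sample would then almost always be better than the old one. This is impossible, because the two samples are exchangeable.

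Several ingredients are borrowed. Testing a set of states against one fresh pattern, through its separated subsets, comes from the theory of the Ising perceptron \cite{Talagrand,NS}. The link between near-optimal states and resampled disorder is familiar from \cite{Chatterjee}. Our tournament in Section \ref{steer} is a vector-valued substitute for Sudakov's minoration. The exact matching combines the second moment method for random subset sums \cite{BCP} with Fourier analysis on a lattice in the manner of \cite{KLP}.

Section 2 introduces the class of models. Section 3 constructs the family of states, and Section 4 uses it to prove the theorem. Section 5 shows what changes when the symmetry among patterns is broken. Section 6 collects conclusions and open points.

\section{A short account of symmetric Hebbian cost functions}

The patterns $\xi^1,\dots,\xi^P$ are the rows of a uniformly random matrix $\Xi\in\{\pm1\}^{P\times N}$. A state $\sigma\in\{\pm1\}^N$ has Mattis magnetizations and Hebbian energies
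\be
m_\mu(\sigma)=\frac1N\sum_{i=1}^N\xi_i^\mu\sigma_i,\qquad M_k(\sigma)=\sum_{\mu=1}^P m_\mu(\sigma)^k .
\ee

\begin{Definition}
A symmetric Hebbian cost function of order $d$ is a function
\be\label{cost}
H(\sigma)=\Phi\big(M_1(\sigma),\dots,M_d(\sigma)\big),
\ee
where $\Phi:\mathbb R^d\to\mathbb R$ may depend on $N$ and $P$, but not on $\Xi$. A state is a local minimum if no single spin flip lowers $H$. A local minimum is spurious if it differs from all the $\pm\xi^\mu$.
\end{Definition}

The Hopfield model is $-NM_2/2$ and the dense network is $-NM_d$. The model of \cite{AdA} is $-NM_2/2+N\varepsilon(M_2^2-M_4)/4$. By Newton's identities, every symmetric polynomial of degree at most $d$ in $m_1,\dots,m_P$ is of the form \eqref{cost}. The relativistic model $-(N/\lambda)\sqrt{1+\lambda M_2}$ has order two, although its Taylor series contains interactions of all even degrees.

\begin{Remark}
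The relativistic cost is an increasing function of the Hopfield cost, so the two have the same local minima. The improvement observed in \cite{BBF} is therefore a thermal effect. To remove local minima one has to go beyond such reparametrizations, and this is the freedom that \eqref{cost} allows.
\end{Remark}

\section{From a condensed pattern to a large family of states}

\subsection{Preliminary definitions and estimates for the Hebbian energies}

Throughout Sections 3 and 4 we put
\be
\ell=\log P,\qquad \alpha=P/N,\qquad X=\ell^{120},\qquad r=2\lceil\ell^{16}\rceil,
\ee
and we fix a number $Y$ such that
\be\label{hyp}
Y\ge\ell^{121},\qquad Y^{C_0d}\le\min(N,\alpha).
\ee
The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants. The letter $\Gamma$ stands for $Y^{Cd}$, with a constant $C$ that may change from line to line. The absolute constant $C_0$ is chosen last, so that $N$ and $\alpha$ exceed every $\Gamma$ that occurs. The final error probability will be $C_0/\ell$, so we may assume that $\ell$ is large. Note that $d\le\ell$.

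Write $z_i^\mu=\xi_i^\mu\sigma_i$ and $x_\mu(\sigma)=\sqrt N\,m_\mu(\sigma)$. We call $\sigma$ \emph{tame} if $\max_\mu|x_\mu|\le3Y$. For a string $z$ of $n\le N$ signs, let
\be
f_k(z)=\sqrt{k!}\,N^{-k/2}\sum_{|I|=k}\prod_{i\in I}z_i .
\ee
With $x=N^{-1/2}\sum_iz_i$, these functions satisfy the Krawtchouk recursion
\[
\sqrt{k+1}\,f_{k+1}=xf_k-\sqrt k\,\frac{n-k+1}{N}\,f_{k-1}.
\]
Hence $f_k$ is a polynomial of degree exactly $k$ in $x$. Comparison with the recursion for the Hermite polynomials gives
\be\label{herm}
f_k=\frac{\mathrm{He}_k(x)}{\sqrt{k!}}+O(\Gamma/N)\qquad\text{for } k\le d,\ |x|\le4Y,\ n\ge N-r-1 .
\ee

\begin{Definition}
The Hebbian vector $S(\sigma)\in\mathbb R^d$ and the weight $W(\sigma)$ are
\be
S_k(\sigma)=\alpha^{-1/2}\sum_\mu f_k(z^\mu),\qquad W(\sigma)=\sum_\mu\cosh x_\mu(\sigma).
\ee
For a set $R$ of columns, $S^R$ and $W^R$ denote their averages over uniformly random values of the entries of $\Xi$ in those columns.
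\end{Definition}

The vectors $S$ and $(M_1,\dots,M_d)$ are related by a deterministic invertible affine map, so $H$ is a deterministic function of $S$. The vector $S^R$ is obtained by deleting the columns in $R$ from each $z^\mu$.

All these observables are sums over rows, and they are affine in each entry. By \eqref{herm}, if $\sigma$ is tame, $|R|\le r$ and $i\notin R$, then the coefficient of $z_i^\mu$ in $S^R$ is
\be\label{coef}
P^{-1/2}\Big(b(x_\mu)+O(\Gamma/\sqrt N)\Big),\qquad b_k(x)=\sqrt k\,\frac{\mathrm{He}_{k-1}(x)}{\sqrt{(k-1)!}},
\ee
and $|b(x_\mu)|\le\Gamma$. Finally, let $y_\mu^R(\sigma)$ be the number of columns $i\notin R$ with $\xi_i^\mu=\sigma_i$.

\begin{Definition}
A pattern matrix is regular if the following hold for every state $\sigma$.
\begin{itemize}
\item[(R1)] $\sum_{\mu\in K}x_\mu^2\le10N$ for every set $K$ of at most $N/\ell^2$ rows.
\item[(R2)] If $\sigma$ is tame and $|R|\le r$, then $\sum_{i\notin R}|S^R-S^{R\cup\{i\}}|\le Cd^2N$.
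\item[(R3)] If $\sigma$ is tame, the eigenvalues of $Q(\sigma)=P^{-1}\sum_\mu b(x_\mu)b(x_\mu)^{T}$ lie in $[3/4,d+1]$.
\item[(R4)] Let $|R|=r$ and $s=\pm1$. Let $B$ be a set of at least $\sqrt N/(100d)$ integers within distance $\sqrt N$ of $N/2$. Then at least $cP/d$ rows satisfy both $\prod_i\xi_i^\mu=s$ and $y_\mu^R\in B$.
\end{itemize}
\end{Definition}

\begin{Proposition}\label{reg}
For suitable constants in (R2) and (R4), $\Xi$ is regular with probability at least $1-e^{-N}$.
\end{Proposition}

\begin{proof}
(R1) Since $\E e^{x_\mu^2/4}\le\sqrt2$, a given pair $(\sigma,K)$ fails with probability at most $2^{|K|/2}e^{-5N/2}$. It suffices to consider sets $K$ of maximal size, and there are at most $2^Ne^{N/\ell}$ such pairs.

(R2) Fix $\sigma$, $R$, a component $k$ and signs $\varepsilon_i$. Then
\[
\sum_{i\notin R}\varepsilon_i\big(S_k^R-S_k^{R\cup\{i\}}\big)=\alpha^{-1/2}\sum_\mu g(z^\mu),
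\]
where $g$ is obtained from $f_k$, restricted to the columns outside $R$, by multiplying the monomial indexed by $I$ by $\sum_{i\in I}\varepsilon_i$. Thus $\E g=0$ and $\E g^2\le k^2$.

For tame $\sigma$ we may replace $g$ by $\tilde g=g\,1_{\{|x|\le3Y\}}$. By Cauchy--Schwarz and Hoeffding's inequality, $|\E\tilde g|\le1/P$. By \eqref{coef},
\[
|\tilde g|\le\Gamma\Big(1+N^{-1/2}\Big|\sum_{i\notin R}\varepsilon_iz_i\Big|\Big).
\]
Hence $\E|\tilde g|^p\le\|\tilde g\|_2\|\tilde g\|_{2p-2}^{p-1}\le\frac12p!\,k^2\Gamma^{p-2}$ for $p\ge3$. Under this moment condition, Bernstein's inequality \cite[Theorem 2.10]{BLM} gives
\[
\sum_\mu\big(\tilde g(z^\mu)-\E\tilde g\big)\le k\sqrt{10NP}+5\Gamma N\le4k\sqrt{NP}
\]
with probability at least $1-e^{-5N}$. There are at most $e^{2N}$ choices of $(\sigma,R,k,\varepsilon)$. Maximizing over the signs and summing over $k$ gives (R2).

(R3) The function $b_jb_k(x)1_{\{|x|\le3Y\}}$ is bounded by $\Gamma$. Its mean is $k\delta_{jk}+O(\Gamma/N)$, by \eqref{herm} and the identity $\E f_jf_k=\delta_{jk}\,k!\binom Nk N^{-k}$. The truncation is negligible here because $|f_k|\le N^{k/2}$ and $\PP(|x|>3Y)\le2e^{-4Y^2}$. By Hoeffding's inequality, the empirical mean deviates by more than $1/(8d)$ with probability at most $2e^{-P/\Gamma}\le e^{-5N}$. Take a union bound over $\sigma,j,k$.

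(R4) The product of a row is independent of its entries outside $R$. Hence the rows qualify independently, each with probability at least $c/d$. Chernoff's bound gives failure probability $e^{-cP/d}\le e^{-5N}$, and there are at most $e^{2N}$ choices of $(\sigma,R,s,B)$.
\end{proof}

\subsection{Construction of the family by leaving one pattern out}

\begin{Definition}
A restricted ground state $\sigma^*$ minimizes the pair $(H,W)$, in lexicographic order, among the states with $W\le e^{2Y}$. The minimal pair is denoted by $\Psi(\Xi)$, with $\Psi=+\infty$ if there is no such state. We put
\[
x_*=\max_\mu|x_\mu(\sigma^*)|\le2Y+1,\qquad \Omega=\cosh x_*,
\]
and we say that $\sigma^*$ is condensed if $x_*>X$.
\end{Definition}

Remaining ties, here and below, are broken by a fixed rule. Our goal is to show that condensation is unlikely.

Let $\operatorname{dist}(\sigma,\tau)$ be the smaller of the numbers of sites where $\sigma$ and $\tau$ agree and disagree. A set of states is $h$-separated if its distinct members are at distance at least $h$. Let $\mathcal H$ be the set of numbers $2^j\lceil\sqrt N\rceil$, $j\ge0$, that do not exceed $N/2$. It has at most $\ell$ elements.

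\begin{Proposition}\label{family}
The following holds outside an event of probability at most $1/\ell$. If $\sigma^*$ is condensed, then for some $h\in\mathcal H$ there is an $h$-separated set of at least $\frac12e^{XN/h}$ states $\tau$, called candidates, such that
\be\label{cand}
|S(\tau)-S(\sigma^*)|\le1,\qquad\max_\mu|x_\mu(\tau)|\le x_*,\qquad W(\tau)\le W(\sigma^*)-\Omega/2 .
\ee
\end{Proposition}

\begin{proof}
First fix a nonempty set $A$ of states, and let $x(\tau)=N^{-1/2}\xi\cdot\tau$ for one uniform pattern $\xi$. We claim that, with probability at least $1-e^{-X}$, one of the following holds:
\begin{itemize}
\item[(a)] $\max_A|x|\le X$;
\item[(b)] for some $h\in\mathcal H$, the set $A$ contains an $h$-separated subset of at least $\frac12e^{XN/h}$ states on which $|x|\le X/2$.
\end{itemize}

Let $A_h$ be a maximal $h$-separated subset of $A$. Suppose that $|A_h|\ge e^{XN/h}$ for some $h\in\mathcal H$. Then Markov's inequality shows that (b) fails with probability at most $4e^{-X^2/8}$.

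Otherwise we use chaining. Link each point of $A_h$, $h\in\mathcal H$, to a point of $A_{2h}$ at distance less than $2h$. The last net is a single point. Along a given link, $|x|$ changes by more than $X/(2\ell)$ with probability at most
\[
2\exp\Big(-\frac{X^2N}{64\,\ell^2h}\Big).
\]
There are fewer than $e^{XN/h}$ links at level $h$. At the last point, $|x|\le X/4$ except with probability $2e^{-X^2/32}$. Passing from a point of $A$ to the finest net changes $|x|$ by at most $4$. A union bound now gives (a), and the claim follows.

Let $S^{(\mu)}$ and $W^{(\mu)}$ be the sums with row $\mu$ omitted. Apply the claim, with $\xi=\xi^\mu$, to every set
\[
A=\Big\{\tau:\ S^{(\mu)}(\tau)=s,\ \ \max_{\nu\ne\mu}|x_\nu(\tau)|\le u,\ \ W^{(\mu)}(\tau)\le\tfrac j4\cosh u\Big\}.
\]
Here $s$ is a possible value of $S^{(\mu)}$, $u$ is a possible value of $|x_\nu|$, and $j\in\{0,\dots,4P\}$. Each such set is independent of $\xi^\mu$. There are at most $\prod_k(2PN^k+1)$ values of $s$, hence at most $e^{4\ell^3}$ choices of $(\mu,s,u,j)$. The claim therefore holds for all of them, except with probability $e^{4\ell^3-X}\le1/\ell$.

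If $\sigma^*$ is condensed, choose $\mu$ with $|x_\mu(\sigma^*)|=x_*$, and take
\[
s=S^{(\mu)}(\sigma^*),\qquad u=x_*,\qquad j=\lceil4W^{(\mu)}(\sigma^*)/\Omega\rceil .
\]
Then $\sigma^*\in A$, so (a) fails and (b) holds. The states given by (b) satisfy $|S(\tau)-S(\sigma^*)|\le\Gamma/\sqrt\alpha$ and
\[
W(\tau)\le W(\sigma^*)-\Omega+\Omega/4+\cosh(X/2).
\]
This proves \eqref{cand}.
\end{proof}

We will follow the weight together with the Hebbian vector. Given $x_*\in(X,2Y+1]$, put
\be
w=XW/\Omega,\qquad U=(S,w)\in\mathbb R^{d+1}.
\ee
The numbers $x_*$ and $\Omega$ are kept fixed when the patterns are later resampled. In these units, \eqref{cand} says that $w(\tau)\le w(\sigma^*)-X/2$. Let $a_{\mu,i}(\tau)$ be the coefficient of $z_i^\mu$ in $U^R(\tau)$. Call row $\mu$ \emph{heavy} for $\tau$ if $|x_\mu(\tau)|>X/2$, and \emph{light} otherwise.

\begin{Proposition}\label{fields}
Consider any regular matrix, a state $\tau$ with $\max_\mu|x_\mu(\tau)|\le x_*+1$, and $|R|\le r$. There are at most $40N/X^2$ heavy rows, and $0\le w^R\le CN/X$. The last component of $a_{\mu,i}$ has modulus at most $CX/\sqrt N$ on heavy rows and at most $e^{-X/3}$ on light rows. Moreover,
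\be\label{F}
\frac1{N-|R|}\sum_{i\notin R}\big|U^R-U^{R\cup\{i\}}\big|\le\ell^3,\qquad\sum_\mu\max_{i\notin R}|a_{\mu,i}|^2\le\ell^3 .
\ee
\end{Proposition}

\begin{proof}
The bound on the set $K$ of heavy rows follows from (R1). Put $x_\mu^R=N^{-1/2}\sum_{i\notin R}z_i^\mu$. Then $W^R=\cosh(N^{-1/2})^{|R|}\sum_\mu\cosh x_\mu^R$, and the coefficient of $z_i^\mu$ in $W^R$ is
\[
\kappa N^{-1/2}\sinh x_\mu^{R\cup\{i\}}=\kappa N^{-1/2}\sinh x_\mu^R+O(N^{-1}\cosh x_\mu),
\]
where $\kappa\in[1,2]$ does not depend on $\mu$ or $i$. We have $\cosh x_\mu\le C\Omega$ on heavy rows and $\cosh x_\mu\le Ce^{-X/2}\Omega$ on light rows. This gives the bounds on $w^R$ and on the coefficients. Together with \eqref{coef} and (R3), these bound the second sum in \eqref{F} by $Cd^2$.

For the first sum, the $S$-part is (R2). For the $w$-part, fix signs $\varepsilon_i$. The quantity $N^{-1/2}\sum_{i\notin R}\varepsilon_iz_i^\mu$ is the average of $x_\mu$ at two states that do not depend on $\mu$, so it obeys the bound (R1). By Cauchy--Schwarz,
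\[
\sum_{i\notin R}\varepsilon_i\big(w^R-w^{R\cup\{i\}}\big)\le CX\big(\sqrt{10N|K|}+|K|\big)+PNe^{-X/3}\le CN .
\]
Maximizing over the signs completes the proof.
\end{proof}

\section{From a large family of states to a better sample}

\subsection{Preliminary definitions for the resampling}

Fix $h\in\mathcal H$, and put
\be\label{Jd}
J=\lceil XN/h\rceil,\qquad\delta=\frac h{2N},\qquad\text{so that}\qquad J\ge X,\quad\delta J\ge X/2,\quad J/\delta\le4XN .
\ee
Let $\mathcal G_h$ be the event that $\Xi$ is regular, that $\sigma^*$ exists and is condensed, and that there is a family of candidates at scale $h$ as in Proposition \ref{family}. Such a family has at least $2^{J+1}$ members.

\begin{Definition}
The resampled matrix $\Xi'$ is built from $\Xi$ in three steps.
\begin{enumerate}
\item Choose a uniformly random set $R$ of $r$ columns.
\item Perform $J$ rounds. In each round, every row is independently active with probability $1/J$. An active row $\mu$ chooses a uniform column $i(\mu)\notin R$ and replaces its entry there by a fresh uniform sign $\zeta_\mu$.
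\item In each row, redraw the entries in $R$ uniformly, subject to the product of the whole row being the same as in $\Xi$.
\end{enumerate}
\end{Definition}

Condition on the set of redrawn positions, on all the other entries, and on the row products. Then $\Xi$ and $\Xi'$ are independent and uniform among the compatible matrices. Let $\mathcal G_h'$ be the event $\mathcal G_h$ for $\Xi'$. Jensen's inequality and exchangeability give
\be\label{exch}
\PP(\mathcal G_h)^2\le\PP(\mathcal G_h\cap\mathcal G_h')\le2\,\PP\big(\mathcal G_h\cap\{\Psi(\Xi')\ge\Psi(\Xi)\}\big).
\ee
We will show that the right-hand side is $O(\ell^{-4})$.

Let $\Xi_j$ be the matrix after $j$ rounds, with the first column of $R$ adjusted to restore the row products. Each $\Xi_j$ is uniformly distributed. Let $T$ be the first $j\le J$ at which $\Xi_j$ is not regular or some row has been active at least $\ell^2$ times, with $T=\infty$ if this never happens. Then
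\be\label{stop}
\PP(T<\infty)\le(J+1)e^{-N}+P/\lceil\ell^2\rceil!\le\ell^{-4}.
\ee
For $j<T$, each $x_\mu$ has changed by at most $1$. Proposition \ref{fields} therefore applies to every candidate in $\Xi_j$.

\subsection{Approximate matching by a tournament}\label{steer}

On $\mathcal G_h$, let $t$ be the value of $S(\sigma^*)$ in $\Xi$. Define the error of a candidate $\tau$ at time $j$ by
\be
D(\tau)=(D_S,D_w)=\big(S^R(\tau)-t,\ \ w^R(\tau)-w_0(\tau)\big),
\ee
where $S^R$ and $w^R$ are computed in $\Xi_j$, and $w_0(\tau)$ is the value of $w(\tau)$ in $\Xi$.

\begin{Proposition}\label{tour}
One can choose a candidate $\sigma$, without looking at step 3, with the following property. The probability that $\mathcal G_h$ holds while
\be\label{close}
T=\infty,\qquad|D_S(\sigma)|\le\ell^5,\qquad|D_w(\sigma)|\le X/10\qquad\text{(at time $J$)}
\ee
fails is $O(\ell^{-4})$.
\end{Proposition}

\begin{proof}
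\emph{Initial error.} Fix $\Xi\in\mathcal G_h$. Remove the columns of $R$ one at a time in random order. By \eqref{F} and \eqref{cand}, each candidate has $\E|D|\le r\ell^3+1$ at time zero. Hence, with probability $1-O(\ell^{-4})$, at least half of the candidates have $|D|\le r\ell^7$. Fix such an $R$, and keep $2^J$ of these candidates.

Before each round, split the surviving candidates into pairs. After the round, keep from each pair the member with the smaller value of $L=|D|^2$. In the next two parts of the proof, expectations are conditional on the first $j$ rounds, with $j<\min(T,J)$, and $L^+$ is the value of $L$ after the next round.

\emph{One candidate.} The increment of $D(\tau)$ is
\[
G(\tau)=\sum_{\mu\text{ active}}\big(\zeta_\mu-\xi_{i(\mu)}^\mu\big)\,\tau_{i(\mu)}\,a_{\mu,i(\mu)}(\tau).
\]
Its mean is $-\frac1{J(N-r)}\sum_{i\notin R}(U^R-U^{R\cup\{i\}})$, and different rows contribute independently. By \eqref{F},
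\be\label{inc}
|\E G|\le\ell^3/J,\qquad\E|G|^2\le5\ell^3/J,\qquad\E L^+\le(1+1/J)L+2\ell^6/J .
\ee

\emph{One pair.} Let $\sigma,\tau$ be a pair with $s=|D_S(\sigma)|\ge|D_S(\tau)|$, and suppose that $s\ge1$. We claim that
\be\label{gain}
\E|L^+(\sigma)-L^+(\tau)|\ge c\sqrt X/J .
\ee
Write $L^+=L+2D\cdot G+|G|^2$. The two terms $|G|^2$ have total expectation at most $10\ell^3/J$, which is negligible compared with $\sqrt X/J$. Given the active rows and their columns, the rest of the difference is a constant plus $2\sum_{\mu\text{ active}}\zeta_\mu c_\mu$, where
\[
c_\mu=\sigma_i\,D(\sigma)\cdot a_{\mu,i}(\sigma)-\tau_i\,D(\tau)\cdot a_{\mu,i}(\tau),\qquad i=i(\mu).
\]
Adding a constant to a symmetric variable cannot lower its mean modulus. By Khintchine's inequality, it is therefore enough to show that
\be\label{need}
\E\Big(\sum_{\mu\text{ active}}c_\mu^2\Big)^{1/2}\ge c\sqrt X/J .
\ee

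We use only the rows that are light for both states. Put $A_\mu=D_S(\sigma)\cdot b(x_\mu(\sigma))$ and $A_\mu'=D_S(\tau)\cdot b(x_\mu(\tau))$. Since $|D_w|\le N$, equation \eqref{coef} and Proposition \ref{fields} give
\[
\big|\sqrt P\,c_\mu-(\sigma_iA_\mu-\tau_iA_\mu')\big|\le s/10 .
\]
One of the numbers $|A_\mu\pm A_\mu'|$ is at least $|A_\mu|$. By separation, each value of $\sigma_i\tau_i$ occurs on at least $h-r\ge\delta N$ columns outside $R$. So, independently for each row and with probability at least $\delta/J$, the row is active and
\[
\sqrt P\,|c_\mu|\ge B_\mu:=(|A_\mu|-s/10)_+ .
\]

At most $80N/X^2$ rows were discarded, and $A_\mu^2\le\Gamma s^2$ for every row. By (R3), the remaining rows satisfy $\sum A_\mu^2\ge Ps^2/2$. The triangle inequality then gives $\sum B_\mu^2\ge Ps^2/3$.

Thus $\sum_{\mu\text{ active}}c_\mu^2$ stochastically dominates $P^{-1}\sum\eta_\mu B_\mu^2$, where the $\eta_\mu$ are independent Bernoulli variables of mean $\delta/J$. This sum has mean at least $\delta s^2/(3J)$. The ratio of its variance to its squared mean is at most
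\[
\frac{3\Gamma J}{\delta P}\le\frac{12\,\Gamma X}{\alpha}\le\frac18,
\]
by \eqref{Jd}. So it exceeds half its mean with probability at least $1/2$. Since $\sqrt{\delta/J}\ge\sqrt{X/2}/J$, this proves \eqref{need} and \eqref{gain}.

\emph{All rounds.} Let $\bar L_j$ be the average of $L$ over the survivors at time $j$, and let $F_j$ be the fraction of them with $|D_S|\ge1$. At least a fraction $F_j$ of the pairs satisfy \eqref{gain}. Put $u_j=\E[\bar L_j;\,T>j]$. The identity $\min(p,q)=\frac12(p+q)-\frac12|p-q|$ and \eqref{inc} give
\[
u_{j+1}\le\Big(1+\frac1J\Big)u_j+\frac{2\ell^6}J-\frac{c\sqrt X}J\,\E[F_j;\,T>j].
\]
Since $u_0\le r^2\ell^{14}$, we get $u_j\le C\ell^{46}$ for all $j\le J$. Summing over $j$ then gives
\[
\frac1J\sum_{j<J}\E[F_j;\,T>j]\le\frac{C\ell^{46}}{\sqrt X}=C\ell^{-14}.
\]

Choose $j<J$ uniformly, and let $\sigma$ be a uniformly chosen survivor at time $j$. Except with probability $O(\ell^{-4})$, either $T\le j$, or $|D_S(\sigma)|<1$ and $|D_w(\sigma)|\le X/20$ at that time.

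Now follow this same state through the remaining rounds, whether or not it survives, stopping at $T$. By \eqref{inc}, its total drift is at most $\ell^3$, and its martingale part has second moment at most $5\ell^3$. Its error therefore changes by at most $2\ell^4$, except with probability $O(\ell^{-5})$. Together with \eqref{stop}, this proves the proposition.
\end{proof}

\subsection{Exact matching by Fourier inversion}

Since $\Phi$ is arbitrary, an approximate match of $S$ says nothing about $H$. We now use the $r$ spins in $R$ to obtain an exact match. We first need a fact about polynomials. Here $\|u\|$ is the distance from $u$ to $\mathbb Z$.

\begin{Proposition}\label{poly}
Let $I$ be an interval of at least $2d$ integers, and let $\psi,\chi$ be real polynomials of degree less than $d$.
\begin{itemize}
\item[(a)] Suppose $|\psi|\le\lambda$ on at least half of $I$, and let $q\ge1$. Then $|\psi(y)|\le(22q)^d\lambda$ for every $y$ within distance $q|I|$ of all the points of $I$.
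\item[(b)] Suppose $44^d\lambda<1/2$, and $\|\chi(y)\|>\lambda$ for at most $|I|/(10d)$ points of $I$. Then some integer-valued polynomial $\chi_0$ of degree less than $d$ satisfies $|\chi-\chi_0|\le\lambda$ on at least half of $I$.
\end{itemize}
\end{Proposition}

\begin{proof}
(a) Choose $d$ points where $|\psi|\le\lambda$, with gaps at least $\lfloor|I|/(2d)\rfloor\ge|I|/(4d)$. Lagrange interpolation gives
\[
|\psi(y)|\le\lambda\sum_{j=0}^{d-1}\frac{(4qd)^{d-1}}{j!\,(d-1-j)!}=\lambda\,\frac{(8qd)^{d-1}}{(d-1)!}\le(22q)^d\lambda .
\]

(b) Call $y$ bad if $\|\chi(y)\|>\lambda$. Consider the subintervals of $I$ in which the fraction of bad points exceeds $1/(4d)$. Their union has a subcover in which no point is covered more than twice, so it has at most $8d\cdot|I|/(10d)<|I|$ points. Choose $y_0\in I$ outside this union.

Take a subinterval $I_0\ni y_0$ of $2d$ points. It has no bad point. Let $\chi_0$ interpolate the integers nearest to $\chi$ at $d$ consecutive points of $I_0$. Then $\chi_0$ is integer-valued, and $\psi=\chi-\chi_0$ is bounded by $\lambda$ on half of $I_0$.

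Suppose that $|\psi|\le\lambda$ on half of an interval $I_k\ni y_0$. Enlarge $I_k$ to an interval $I_{k+1}\subset I$ of $\min(2|I_k|,|I|)$ points. By (a), $|\psi|<1/2$ on $I_{k+1}$, so $|\psi|=\|\chi\|$ there. Most points of $I_{k+1}$ are not bad, so $|\psi|\le\lambda$ on half of $I_{k+1}$. Continue until $I$ is reached.
\end{proof}

For $\rho\in\{\pm1\}^R$, let $\sigma^\rho$ be the state equal to $\rho$ on $R$ and to $\sigma$ elsewhere.

\begin{Proposition}\label{exact}
Condition on $\Xi\in\mathcal G_h$, on steps 1 and 2, and on a candidate $\sigma$ satisfying \eqref{close}. With probability $1-O(\ell^{-4})$ over step 3, there is a $\rho$ such that, in $\Xi'$,
\[
S(\sigma^\rho)=t\qquad\text{and}\qquad w(\sigma^\rho)\le w_0(\sigma)+X/5 .
\]
\end{Proposition}

\begin{proof}
In this proof $x_\mu$, $x_\mu^R$, $y_\mu^R$ and $Q$ refer to $\sigma$ in the regular matrix $\Xi_J$. The entries $\xi_i^\mu$, $i\in R$, are those of $\Xi'$. Any $r-1$ of them in a row are independent and uniform.

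\emph{The weight.} Put $\beta_\mu=X\sinh(x_\mu^R)/(\Omega\sqrt N)$. Expanding the hyperbolic cosine, we obtain for all $\rho$
\[
|w(\sigma^\rho)-w^R(\sigma)|\le\sum_{i\in R}\Big|\sum_\mu\xi_i^\mu\beta_\mu\Big|+Cr^2w^R(\sigma)/N .
\]
As in Proposition \ref{fields}, $\sum\beta_\mu^2\le C$ and $w^R\le CN/X$. So the right-hand side has mean $O(r)$, and it is at most $X/10$ with probability $1-O(r/X)$. With \eqref{close}, this gives the bound on the weight for all $\rho$ at once.

\emph{The lattice.} Let $v(y)\in\mathbb R^d$ be the contribution to $S$ of a row that agrees with the state at $y$ sites. Its $k$-th component is $\alpha^{-1/2}\sqrt{k!}\,N^{-k/2}$ times the coefficient of $u^k$ in $(1+u)^y(1-u)^{N-y}$. This coefficient is an integer-valued polynomial in $y$ of degree exactly $k$. Let $\Lambda$ be the group generated by the vectors $v(y+2)-v(y)$, $y\in\mathbb Z$, and put
\[
\chi_\theta(y)=\theta\cdot\big(v(y+2)-v(y)\big).
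\]
The map $\theta\mapsto\chi_\theta$ is a linear bijection from $\mathbb R^d$ onto the polynomials of degree less than $d$. Hence $\Lambda$ is a lattice of full rank, and its covolume satisfies
\[
V\ge\prod_{k\le d}\alpha^{-1/2}N^{-k/2}\ge e^{-\ell^3}.
\]
Its dual $\Lambda^*$ consists of the $\theta$ for which $\chi_\theta$ is integer-valued. With $x=(2y-N)/\sqrt N$ and $|x|\le2Y+2$, equation \eqref{coef} gives
\be\label{chi}
\chi_\theta(y)=4P^{-1/2}\big(\theta\cdot b(x)+O(|\theta|\Gamma/\sqrt N)\big).
\ee

We use only those $\rho$ for which $\prod_i\sigma_i^\rho=\prod_i\sigma_i^*$. The row products are preserved by the resampling. So each row of $\Xi'$ agrees with $\sigma^\rho$ at a number of sites that has the same parity as the corresponding number for $\Xi$ and $\sigma^*$. Therefore $S(\sigma^\rho)-t\in\Lambda$.

A greedy choice and Hoeffding's inequality give a set $\mathcal C$ of such $\rho$ with
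\be\label{code}
|\mathcal C|\ge\tfrac14e^{\ell^8},\qquad|\rho\cdot\rho'|\le\ell^{-4}r\quad\text{for distinct }\rho,\rho'\in\mathcal C .
\ee
Fix distinct $\rho,\rho'\in\mathcal C$. Put $Z=(S(\sigma^\rho)-t,\,S(\sigma^{\rho'})-t)$ and $\varphi(\theta,\theta')=\E e^{2\pi i(\theta,\theta')\cdot Z}$. Then
\be\label{inv}
\PP(Z=0)=V^2\int_{(\mathbb R^d/\Lambda^*)^2}\varphi(\theta,\theta')\,d\theta\,d\theta',
\ee
and the domain of integration has volume $V^{-2}$.

\emph{Frequencies far from $\Lambda^*$.} Let $I$ be the set of integers within $\sqrt N/2$ of $N/2$, and put $\lambda=X/\sqrt P$. Suppose first that $\|\chi_\theta\|>\lambda$ at no more than $|I|/(10d)$ points of $I$. By Proposition \ref{poly}, there is $\theta_0\in\Lambda^*$ such that $|\chi_{\theta-\theta_0}(y)|\le(66Y)^d\lambda$ whenever $|x|\le3Y$. By \eqref{chi},
\[
|(\theta-\theta_0)\cdot b(x_\mu)|\le\Gamma+|\theta-\theta_0|/4\qquad\text{for all }\mu .
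\]
Now (R3) gives $|\theta-\theta_0|\le\Gamma_1$, where $\Gamma_1=Y^{C_1d}$ with an absolute constant $C_1\ge1$.

So if $\theta$ is at distance more than $\Gamma_1$ from $\Lambda^*$, there is a set $B\subset I$ of at least $|I|/(20d)$ integers, all of the same parity, on which $\|\chi_\theta\|>\lambda$. One of the two values of the row product forces the number of agreements with $\sigma^\rho$ to have this parity. By (R4), applied to $B-r/2$, at least $cP/d$ rows have that product and satisfy $y_\mu^R+r/2\in B$.

Take such a row. Let $n_1$ and $n_2$ count its agreements with $\rho$ on $\{\rho=\rho'\}$ and on $\{\rho\ne\rho'\}$, respectively. Both sets have at least $r/3$ sites. Choose values of $n_1,n_2$ within $1$ of half the sizes of these sets, with $n_1+n_2=r/2$. The outcomes $(n_1,n_2)$ and $(n_1+1,n_2+1)$ are both compatible with the row product, and each has probability at least $c/r$. They give the same number of agreements with $\rho'$, while the numbers of agreements with $\rho$ differ by two. Their phases thus differ by $2\pi\chi_\theta(y_\mu^R+r/2)$.

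This row therefore contributes to $\varphi$ a factor of modulus at most $1-c\lambda^2/r$. Multiplying over the rows,
\be\label{minor}
|\varphi(\theta,\theta')|\le\exp\big(-cX^2/(dr)\big)\le e^{-\ell^4}.
\ee
By symmetry, the same bound holds when $\theta'$ is at distance more than $\Gamma_1$ from $\Lambda^*$.

\emph{Frequencies close to $\Lambda^*$.} A nonzero $\theta\in\Lambda^*$ has $|\chi_\theta|\ge1$ at some point of $I$. By \eqref{chi}, $|\theta|\ge\sqrt P/\Gamma>2\Gamma_1$. So the remaining part of \eqref{inv} is the integral over $|\theta|,|\theta'|\le\Gamma_1$.

Add the columns of $R$ one at a time and use \eqref{coef}. Row $\mu$ then contributes
\[
P^{-1/2}\Big(b(x_\mu)\sum_{i\in R}\xi_i^\mu\rho_i+O(\Gamma/\sqrt N)\Big)
\]
to $S(\sigma^\rho)-S^R(\sigma)$. These contributions are independent and bounded by $\Gamma/\sqrt P$. They are exactly centered, because $d<r$. Hence $Z$ has mean $(D_S,D_S)$ and covariance
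\[
\Sigma=\begin{pmatrix}1&q\\q&1\end{pmatrix}\otimes rQ+O(\Gamma/\sqrt N),\qquad q=\frac{\rho\cdot\rho'}r .
\]

Expand the logarithm of each row's characteristic function to second order. On $|\theta|,|\theta'|\le\Gamma_1$, this shows that $\varphi$ equals the Gaussian characteristic function with the same mean and covariance, multiplied by $1+O(\Gamma/\sqrt P)$. The modulus of this Gaussian function has integral $(2\pi)^{-d}(\det\Sigma)^{-1/2}$, and a fraction at most $e^{-c\Gamma_1^2}$ of that integral lies outside the region. By \eqref{close}, $|D_S|^2/r\le\ell^{-6}$, so this integral is within a constant factor of the Gaussian density at $0$. The region thus contributes $V^2$ times that density to \eqref{inv}, with relative error $O(\ell^{-4})$.

\emph{The second moment.} Let $g$ be the density of $\mathcal N(0,rQ)$ at $D_S$, and put $p=Vg$. By (R3), $g\ge e^{-\ell^2}$, so $p\ge e^{-2\ell^3}$ and the contribution \eqref{minor} is negligible compared with $p^2$. The Gaussian density of the pair at $0$ is
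\[
g^2(1-q^2)^{-d/2}e^{O(|q|)}\big(1+O(\Gamma/\sqrt N)\big)=g^2\big(1+O(\ell^{-4})\big).
\]
Hence $\PP(Z=0)=p^2(1+O(\ell^{-4}))$. The same inversion, applied to $\varphi(\theta,0)$, gives $\PP(S(\sigma^\rho)=t)=p(1+O(\ell^{-4}))$.

By Chebyshev's inequality, the probability that no $\rho\in\mathcal C$ has $S(\sigma^\rho)=t$ is at most $O(\ell^{-4})+2/(p|\mathcal C|)$. By \eqref{code}, this is $O(\ell^{-4})$.
\end{proof}

\subsection{The no-pruning theorem}

The three constructions now combine into the main result.

\begin{Theorem}\label{main}
There is an absolute constant $C_0$ with the following property. Let $d\ge1$, $P\ge2$ and $Y$ satisfy
\[
Y\ge(\log P)^{121},\qquad Y^{C_0d}\le\min(N,P/N).
\]
Let $H$ be any symmetric Hebbian cost function of order $d$. With probability at least $1-C_0/\log P$ over the uniformly random patterns, there is a state $\sigma^*$ such that
\begin{itemize}
\item[(a)] $\max_\mu|m_\mu(\sigma^*)|\le(\log P)^{120}/\sqrt N$;
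\item[(b)] $H(\sigma^*)\le H(\tau)$ for every state $\tau$ with $\max_\mu|m_\mu(\tau)|\le Y/\sqrt N$.
\end{itemize}
In particular, $\sigma^*$ is a spurious local minimum, and its cost cannot be lowered by flipping any set of at most $Y\sqrt N/4$ spins.
\end{Theorem}

\begin{proof}
Fix $h\in\mathcal H$. On $\mathcal G_h$, and outside an event of probability $O(\ell^{-4})$, Propositions \ref{tour} and \ref{exact} produce a state $\sigma^\rho$. Its Hebbian vector in $\Xi'$ equals that of $\sigma^*$ in $\Xi$, so the two costs are equal. By \eqref{cand},
\[
w(\sigma^\rho)\le w_0(\sigma)+X/5\le w_0(\sigma^*)-3X/10 .
\]
So its weight is strictly smaller than that of $\sigma^*$, and in particular smaller than $e^{2Y}$. Hence $\Psi(\Xi')<\Psi(\Xi)$.

By \eqref{exch}, $\PP(\mathcal G_h)=O(\ell^{-2})$. Summing over the at most $\ell$ scales, and using Propositions \ref{reg} and \ref{family}, we find that the restricted ground state is condensed with probability $O(1/\ell)$.

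Every state with $\max_\mu|x_\mu|\le Y$ has $W\le Pe^Y\le e^{2Y}$. A fixed state has this property with probability at least $1-2Pe^{-Y^2/2}$. So, with probability $1-O(1/\ell)$, the restricted ground state exists and satisfies (a) and (b). Finally, $Y\sqrt N/4$ flips change each $x_\mu$ by at most $Y/2$, and $X+Y/2\le Y$.
\end{proof}

\begin{Corollary}\label{cor}
There are absolute constants $c,C>0$ such that the following holds. Fix $a>1$ and put $\gamma=\min(1,a-1)$. In each case below, any sequence of symmetric Hebbian cost functions of order $d$ has a spurious state as in Theorem \ref{main}, with probability tending to one as $N\to\infty$.
\begin{itemize}
\item[(i)] The order $d$ is fixed and $N(\log N)^{Cd}\le P\le N^a$.
\item[(ii)] $P=\lfloor N^a\rfloor$ and $d\le c\gamma\log N/\log\log N$.
\item[(iii)] $P=\lfloor N^a\rfloor$ and $d$ is fixed. In this case the state minimizes $H$ in a Hamming ball of radius $N^{1/2+c\gamma/d}$.
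\end{itemize}
\end{Corollary}

\begin{proof}
For (i) and (ii), take $Y=(\log P)^{121}$, which is at most $(\log N)^{122}$ for large $N$. For (iii), take $Y=N^{\gamma/(2C_0d)}$.
\end{proof}

\begin{Remark}
In this generality the minimum need not be strict, since $\Phi$ may be constant. Nor can more than one spurious state be guaranteed: for odd $P$, the cost $H=-M_1$ has exactly one local minimum.
\end{Remark}

\section{A symmetry-breaking generalization of the cost function}

One might suspect that Corollary \ref{cor} holds simply because finitely many Hebbian energies are too few to control so many patterns. The following example shows that the symmetry is responsible. We allow the cost to depend on one further observable, the magnetization of the first pattern.

\begin{Proposition}\label{marked}
Fix $a>1$ and an even $d\ge\max(14,2a+2)$. Let $P=\lfloor N^a\rfloor$, and put
\be
H(\sigma)=\begin{cases}-M_d(\sigma)&\text{if }M_d(\sigma)\ge1/2,\\ 1-m_1(\sigma)&\text{otherwise.}\end{cases}
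\ee
With probability tending to one, the local minima of $H$ are exactly the states $\pm\xi^\mu$, and they are all strict.
\end{Proposition}

\begin{proof}
With probability tending to one, (R1) holds and all pairs of distinct patterns have overlap $o(1)$. Given a state, let $\mu$ maximize $|m_\mu|$. Since $|m_\mu|+|m_\nu|\le1+|\xi^\mu\cdot\xi^\nu|/N$, we have $|m_\nu|\le0.6$ for $\nu\ne\mu$. By (R1), the $\lfloor N/\ell^2\rfloor$ magnetizations of largest modulus have squares summing to at most $10$, and all the others have modulus at most $5\ell/\sqrt N$. Hence, for every state,
\be\label{cross}
\sum_{\nu\ne\mu}|m_\nu|^{d-1}\le10\cdot0.6^{\,d-3}+P(5\ell/\sqrt N)^{d-1}\le0.1 .
\ee

If $M_d\ge1/2$, then $|m_\mu|^d\ge0.4$. Flip any spin at which the state disagrees with $\operatorname{sign}(m_\mu)\xi^\mu$. The index $\mu$ remains the maximizer. Applying \eqref{cross} before and after the flip, we see that $M_d$ increases by at least $(2d/N)(0.4-0.2)$. So the only possible local minima in this region are the states $\pm\xi^\mu$. The same argument, applied to their neighbours, shows that they are strict local minima.

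If $M_d<1/2$, the state differs from $\xi^1$, and any flip towards $\xi^1$ lowers $H$.
\end{proof}

This cost function removes spurious states by driving every unrecognized input towards a default memory. Theorem \ref{main} shows that, at the same load, no symmetric cost function of fixed order can remove them all, by this or any other mechanism.

\section{Conclusions and further developments}

The relativistic Hopfield model was motivated by the hope that one many-body cost function could provide both dense storage and pruning. We have shown that complete pruning is impossible for random patterns at every load $P=N^a$ with $a>1$, for any pattern-independent function of a fixed number of Hebbian energies. At such loads a symmetric Hebbian cost function without spurious states needs order at least $c_a\log N/\log\log N$.

The theorem concerns the existence of local minima. It does not measure their basins of attraction, so it leaves room for partial or thermal improvements of the kind observed in \cite{BBF}. It also does not cover rules that use the pattern correlation matrix, as in \cite{Dreaming}, or interactions of unbounded order, such as the exponential one of \cite{Demircigil}.

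Two questions remain open here. The first is whether the conclusion already holds for $P\ge C_dN$. Our logarithmic exponents are not optimized, but some logarithmic factor is intrinsic to the proof, because the threshold $X$ must exceed the largest overlap $\max_\mu|x_\mu|$ of a typical state. The second is whether every cost function of the form \eqref{cost} that actually stores the patterns has exponentially many spurious states at these loads.

\end{document}
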